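\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\begin{frontmatter}

\title{The Flat Triangular Form for Systems with Two Inputs: A Short Proof from the Frobenius Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Silveira, Pereira da Silva and Rouchon characterized the smooth control-affine systems with two inputs that are locally static feedback equivalent to a triangular extension of the chained form. Their proof takes Murray's theorem on the chained form as given. We give a short proof of the same characterization, for every state dimension $n\geq 2$, which includes a proof of Murray's theorem. Apart from differential calculus, it uses only the Frobenius theorem, twice. One bracket identity produces the coordinates, and Cartan's formula settles the necessity and the sufficiency of the drift condition together.
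\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper deals with control systems of the form
\begin{equation}\label{sys}
 \dot x=f(x)+g_1(x)u_1+g_2(x)u_2,
\end{equation}
where $f,g_1,g_2$ are smooth vector fields on an open set $U\subset\R^n$, $n\geq2$. The admissible transformations are local changes of coordinates $z=\varphi(x)$ and regular static state feedbacks $u=\alpha(x)+\beta(x)v$, with $\alpha,\beta$ smooth and $\beta(x)$ invertible. For $f=0$, Murray \cite{Mur} determined the points around which a change of coordinates and a feedback $u=\beta v$ lead to the chained form
\begin{equation}\label{chained}
 \dot z_i=z_{i+1}v_1\quad(1\leq i\leq n-2),\qquad \dot z_{n-1}=v_2,\qquad \dot z_n=v_1 .
\end{equation}
Silveira, Pereira da Silva and Rouchon \cite{SPR}, following the thesis \cite{Sil}, solved the corresponding problem for an arbitrary drift $f$ and the triangular form
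\begin{equation}\label{tri}
\begin{split}
 \dot z_i&=\phi_i(z_1,\dots,z_{i+1},z_n)+z_{i+1}v_1\qquad(1\leq i\leq n-2),\\
 \dot z_{n-1}&=v_2,\\
 \dot z_n&=v_1 .
\end{split}
\end{equation}
As they observe, $(z_1,z_n)$ is a flat output of \eqref{tri} wherever all the quantities $v_1+\partial\phi_i/\partial z_{i+1}$ are nonzero. Our purpose is to give a simpler proof of their main theorem, stated as Theorem~\ref{main} below.

The earlier proofs known to us rest on a normal form theorem for driftless systems. The proof in \cite{SPR} quotes Murray's theorem and then examines the drift, separately for each implication. Li, Nicolau and Respondek \cite{LNR} give a dual version in terms of vector fields, together with an extension to more inputs, and they too take the chained form from earlier work. Most of the difficulty lies in that quoted result. Murray derives it from the Goursat normal form theorem for Pfaffian systems (see \cite{BCG}). Another route builds normal forms for all Goursat distributions by induction on the dimension and then singles out the regular points \cite{PLR,MZ}. The procedure of Gst\"ottner, Kolar and Sch\"oberl \cite{GKS}, at generic points, straightens a whole nested sequence of Cauchy characteristic distributions.

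The proof given here quotes no normal form theorem. It has three steps.
\begin{enumerate}[1)]
\item Two applications of the Frobenius theorem write the annihilator of the last proper member of the derived flag as $dz_1-z_2\,dz_n$ (Lemma~\ref{pfaff}).
\item The other coordinates are successive derivatives of $z_1$ along one control vector field. A single identity shows that they are independent and give \eqref{chained} (Lemma~\ref{ladder}). No Goursat congruences, singular normal forms or further characteristic distributions are needed.
\item The drift enters only through the feedback invariant functions $(dz_i-z_{i+1}dz_n)(f)$. By Cartan's formula, the drift condition of \cite{SPR} says exactly that these functions are triangular (Lemma~\ref{drift}).
\end{enumerate}

Several ingredients are classical. Lemma~\ref{pfaff} is Pfaff's theorem for forms of class three, and its choice of two functions is the one used by Li and Respondek \cite{LR} to construct flat outputs. Starting from the last derived form and working down the flag is the traditional approach to the Goursat form \cite{Car,BCG}. The recipe of solving a Pfaff problem and then differentiating is that of Tilbury, Murray and Sastry \cite{TMS}; see also \cite{MS}. The independence argument is modeled on the usual one for outputs with a relative degree \cite{Isi}. The flags and retracting spaces of the chained form, which we recompute in a few lines, appear in \cite[Lemmas 1 and 2]{SPR}. What this paper contributes is the direct verification of the recipe in step~2) and the reduction of both implications to the one computation in step~3).

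Section~\ref{prel} fixes the notation and records the identity. Section~\ref{driftless} proves the known driftless results. Section~\ref{mainsec} proves the main theorem and its generic version, and works out an example.

\section{Mathematical Preliminaries}\label{prel}

All objects are smooth. Distributions and codistributions are modules of vector fields and of $1$-forms, and $D(q)$ is the space of values of $D$ at $q$. When the dimension is constant, we identify the module with the corresponding subbundle. The \emph{Lie flag} and the \emph{derived flag} of $\Delta=\spn\{g_1,g_2\}$ are
\[
 F_0=G_0=\Delta,\qquad F_{k+1}=F_k+[F_k,\Delta],\qquad G_{k+1}=G_k+[G_k,G_k].
\]
Thus $F_k\subset G_k$. We also put $G_{-1}=0$.

The \emph{associated space} of a codistribution $\Lambda$ at $q$ is
\[
 A(\Lambda)_q=\{\xi\in T_qU:\ \lambda(\xi)=0\text{ and }\xi\,\lrcorner\,d\lambda\in\Lambda(q)\text{ for all }\lambda\in\Lambda\}.
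\]
By the Leibniz rule, it is enough to test generators of $\Lambda$. The \emph{retracting space} $C(\Lambda)_q$ is the annihilator of $A(\Lambda)_q$, and it contains $\Lambda(q)$. We write $\Lambda^k=G_k^\perp$ and $C^k_q=C(\Lambda^k)_q$. Multiplication by a bump function turns a local section of any of these modules into a global one with the same germ. We may therefore shrink the domain freely.

The Frobenius theorem is used in the following form: the annihilator of an involutive subbundle of corank $r$ is locally spanned by the differentials of $r$ functions.

Given any functions $t,h_1,h_2,\dots$, the forms $\theta_i=dh_i-h_{i+1}\,dt$ satisfy
\begin{equation}\label{struct}
 d\theta_i=dt\wedge dh_{i+1}=dt\wedge\theta_{i+1}.
\end{equation}
If a $1$-form $\theta$ annihilates the vector fields $Y$ and $Z$, then $\theta([Y,Z])=-d\theta(Y,Z)$. Hence
\begin{equation}\label{key}
 \theta_i([Y,Z])=\theta_{i+1}(Y)\,dt(Z)-\theta_{i+1}(Z)\,dt(Y)
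\end{equation}
whenever $\theta_i$ annihilates $Y$ and $Z$.

A local chart $z=(z_1,\dots,z_n)$ is called \emph{chained} if on its domain $\Delta$ is spanned by
\[
 \widehat g_1=z_2\partial_1+\dots+z_{n-1}\partial_{n-2}+\partial_n,\qquad \widehat g_2=\partial_{n-1},
\]
where $\partial_j=\partial/\partial z_j$. Equivalently, $\Delta$ is at each point the common kernel of the forms
\begin{equation}\label{theta}
 \theta_i=dz_i-z_{i+1}\,dz_n,\qquad 1\leq i\leq n-2 .
\end{equation}
These are exactly the charts in which a regular feedback $u=\beta v$ brings $\dot x=g_1u_1+g_2u_2$ to the form \eqref{chained}.

\section{Known Results for Driftless Systems, with Direct Proofs}\label{driftless}

The first lemma provides two functions, and the second extends them to a chained chart.

\begin{lemma}\label{pfaff}
Let $\theta$ be a nowhere vanishing $1$-form near $p$, and let $H=\ker\theta$. Suppose that $H$ has a subbundle $B$ of corank one with $[B,B]\subset H$, and that $\theta([X,Z])(p)\neq0$ for some $X,Z\in H$. Then there are functions $t,h$ near $p$ such that $L_Xt\neq0$ and $\theta$ is a nowhere vanishing multiple of $dh-(L_Xh/L_Xt)\,dt$.
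\end{lemma}

\begin{proof}
The restriction $\sigma$ of $d\theta$ to $H$ is nonzero near $p$ and vanishes on $B\times B$. Its kernel $K$ contains every vector of $B$ that is $\sigma$-orthogonal to one fixed vector of $H$ outside $B$. So $\sigma$ has rank at most two, hence exactly two, and $K$ is a subbundle of corank two in $H$. The sections of $K$ are the $Y\in H$ with $[Y,H]\subset H$, so $K$ is involutive by the Jacobi identity. Since $X(p)\notin K(p)$, the Frobenius theorem gives a function $t$ near $p$ with $dt(K)=0$ and $L_Xt\neq0$.

The subbundle $N=H\cap\ker dt$ is the sum of $K$ and a line field. Thus $\sigma$ vanishes on $N\times N$, that is, $[N,N]\subset H$. Also $[N,N]\subset\ker dt$, so $N$ is involutive. By the Frobenius theorem again, $\spn\{\theta,dt\}=\spn\{dh,dt\}$ for some function $h$. Write $\theta=a\,dh+b\,dt$. Here $a\neq0$ because $\theta$ and $dt$ are independent, and $\theta(X)=0$ gives $b/a=-L_Xh/L_Xt$.
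\end{proof}

\begin{lemma}\label{ladder}
Let $n\geq3$ and $X\in\Delta$, and let $t,h$ be functions near $p$ with $L_Xt=1$. Put $h_i=L_X^{i-1}h$ and $\theta_i=dh_i-h_{i+1}\,dt$ for $i\geq1$. If $\theta_1$ annihilates $G_{n-3}$ near $p$ but does not annihilate $G_{n-2}(p)$, then $z=(h_1,\dots,h_{n-1},t)$ is a chained chart around $p$.
\end{lemma}

\begin{proof}
By construction, $\theta_i(X)=0$ for all $i$. We claim that, for $1\leq i\leq n-1$,
\begin{equation}\label{claim}
 \theta_i\text{ annihilates }G_{n-2-i}\text{ near }p,\text{ but does not annihilate }G_{n-1-i}(p).
\end{equation}
The case $i=1$ is the hypothesis. Assume \eqref{claim} for some $i\leq n-2$, and let $k=n-2-i$, so that \eqref{key} applies to all $Y,Z\in G_k$. If $Y\in G_{k-1}$, then $[Y,X]\in G_k$, and \eqref{key} gives
\[
 \theta_{i+1}(Y)=\theta_i([Y,X])=0 .
\]
If $\theta_{i+1}$ annihilated $G_k(p)$, then by \eqref{key} the form $\theta_i$ would annihilate $G_k(p)+[G_k,G_k](p)=G_{k+1}(p)$, contrary to \eqref{claim}. This proves the claim for $i+1$.

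By \eqref{claim}, the forms $\theta_1,\dots,\theta_{i-1}$ vanish on $G_{n-1-i}(p)$ and $\theta_i$ does not. So $\theta_1,\dots,\theta_{n-1}$ are independent at $p$. They all vanish on $X$ while $dt(X)=1$, so together with $dt$ they form a basis of $T_p^*U$. Therefore $z$ is a chart around $p$. The forms $\theta_1,\dots,\theta_{n-2}$ annihilate $\Delta=G_0$. Finally, $\Delta$ has dimension two near $p$, since $\theta_{n-1}$ vanishes on $X(p)\neq0$ but not on $\Delta(p)$. Hence $\Delta$ is the common kernel of $\theta_1,\dots,\theta_{n-2}$.
\end{proof}

\begin{theorem}[Murray \cite{Mur}]\label{murray}
For $p\in U$, the following are equivalent:
\begin{enumerate}[1)]
\item $\dim F_k(q)=\dim G_k(q)=k+2$ for $0\leq k\leq n-2$ and all $q$ near $p$;
\item there is a chained chart around $p$.
\end{enumerate}
In a chained chart, with the forms \eqref{theta} and for $0\leq k\leq n-2$,
\begin{equation}\label{flags}
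 F_k=G_k=\spn\{\widehat g_1,\partial_{n-1-k},\dots,\partial_{n-1}\},\quad
 \Lambda^k=\spn\{\theta_1,\dots,\theta_{n-2-k}\}.
\end{equation}
\end{theorem}

\begin{proof}
In a chained chart, the only nonzero brackets among $\widehat g_1,\partial_1,\dots,\partial_{n-1}$ are, up to sign, $[\partial_{j+1},\widehat g_1]=\partial_j$ for $1\leq j\leq n-2$. Each step of either flag therefore adds exactly the next coordinate field. This gives \eqref{flags}, and hence 1).

Assume 1). If $n=2$, every chart around $p$ with small enough domain is chained. Let $n\geq3$, and write $H=G_{n-3}=\ker\theta$ near $p$. Take $B=G_{n-4}$ if $n\geq4$ and $B=\spn\{g_1\}$ if $n=3$. Then $B$ has corank one in $H$, and $[B,B]\subset H$. Since $F_{n-2}\subset H+[H,\Delta]$ and $F_{n-2}(p)=T_pU$, we have
\begin{equation}\label{reg}
 \theta([X,Z])(p)\neq0\quad\text{for some }X\in\Delta,\ Z\in H .
\end{equation}
Take $t,h$ from Lemma~\ref{pfaff} and divide $X$ by $L_Xt$. Then $dh-(L_Xh)\,dt$ is a nowhere vanishing multiple of $\theta$. It annihilates $G_{n-3}$ but not $G_{n-2}(p)$, so Lemma~\ref{ladder} gives 2).
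\end{proof}

The Lie flag was used only to obtain \eqref{reg}. This condition is a form of the regularity condition (Ch3) of \cite{LNR}, which is credited there to Respondek and Pasillas-L\'epine. It also yields the generic result, which is needed only for Corollary~\ref{generic}.

\begin{theorem}[see Martin and Rouchon \cite{MR}]\label{mr}
If $\dim G_k=k+2$ for $0\leq k\leq n-2$ on an open dense subset $D$ of $U$, then the points of $D$ that admit a chained chart form an open dense subset of $U$.
\end{theorem}

\begin{proof}
Openness is clear, and so is the case $n=2$. For $n\geq3$, the preceding proof gives a chained chart around each point of $D$ satisfying \eqref{reg}. Suppose that \eqref{reg} fails throughout a nonempty open subset of $D$. On that set $\Delta$ lies in the module $\{Y\in H:[Y,H]\subset H\}$, which is closed under brackets. Then $G_{n-2}\subset H$, a contradiction.
\end{proof}

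\section{Main Result}\label{mainsec}

One more lemma takes care of the drift.

\begin{lemma}\label{drift}
Let $z$ be a chained chart on $V$, and put $\phi_i=\theta_i(f)$ for the forms \eqref{theta}. For $q\in V$, the following are equivalent:
\begin{enumerate}[a)]
\item $(L_f\omega)_q\in C^k_q$ for all $1\leq k\leq n-3$ and $\omega\in\Lambda^k$;
\item $d\phi_i\in\spn\{dz_1,\dots,dz_{i+1},dz_n\}$ at $q$, for all $1\leq i\leq n-3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $1\leq k\leq n-3$ and let $i=n-2-k$, so that $\Lambda^k=\spn\{\theta_1,\dots,\theta_i\}$ by \eqref{flags}. For $\xi\in G_k(q)$ and $j\leq i$, formula \eqref{struct} gives
\[
 \xi\,\lrcorner\,d\theta_j=dz_n(\xi)\,\theta_{j+1}-\theta_{j+1}(\xi)\,dz_n .
\]
For $j<i$ this lies in $\Lambda^k(q)$. For $j=i$ it does so if and only if $dz_n(\xi)=\theta_{i+1}(\xi)=0$. Hence
\[
 C^k_q=\spn\{\theta_1,\dots,\theta_{i+1},dz_n\}|_q=\spn\{dz_1,\dots,dz_{i+1},dz_n\}|_q .
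\]
Since $\Lambda^k(q)\subset C^k_q$, the Leibniz rule shows that a) need only be tested on the generators $\theta_j$, $j\leq i$. For these, Cartan's formula gives
\[
 L_f\theta_j=d\phi_j+f\,\lrcorner\,(dz_n\wedge dz_{j+1})\equiv d\phi_j \pmod{C^k_q}.
\]
So a) says that $d\phi_j\in\spn\{dz_1,\dots,dz_{i+1},dz_n\}$ at $q$ whenever $1\leq j\leq i\leq n-3$. This is equivalent to b).
\end{proof}

\begin{theorem}[Silveira, Pereira da Silva and Rouchon {\cite[Theorem 3]{SPR}}]\label{main}
Let $p\in U$. A change of coordinates $z=\varphi(x)$ and a regular static state feedback $u=\alpha+\beta v$, defined near $p$, bring \eqref{sys} to the form \eqref{tri} if and only if $p$ has an open neighborhood $W$ such that, for all $q\in W$:
\begin{enumerate}[1)]
\item $\dim F_k(q)=\dim G_k(q)=k+2$ for $0\leq k\leq n-2$;
\item $(L_f\omega)_q\in C^k_q$ for $1\leq k\leq n-3$ and $\omega\in\Lambda^k$.
\end{enumerate}
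\end{theorem}

\begin{remark}
The proof shows that, under 1) and 2), every chained chart around $p$ works, after its domain is restricted. The new inputs are simply $v_1=\dot z_n$ and $v_2=\dot z_{n-1}$. For $n\leq3$, condition 2) is void.
\end{remark}

\begin{proof}
In a chained chart the forms $\theta_i$ annihilate $g_1$ and $g_2$. Applying them to \eqref{sys} gives, for every value of the input,
\begin{equation}\label{eqs}
 \dot z_i=\theta_i(f)+z_{i+1}\dot z_n,\qquad 1\leq i\leq n-2 .
\end{equation}

\noindent\emph{(Necessity)} If the closed-loop system is \eqref{tri}, its control vector fields are $\widehat g_1,\widehat g_2$. They span $\Delta$ because $\beta$ is invertible. So $z$ is a chained chart, and 1) follows from Theorem~\ref{murray}. Comparing \eqref{tri} with \eqref{eqs} shows that the functions $\phi_i$ in \eqref{tri} are the $\theta_i(f)$. Lemma~\ref{drift} now gives 2).

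\smallskip
\noindent\emph{(Sufficiency)} By 1) and Theorem~\ref{murray}, there is a chained chart around $p$. Restrict it to a coordinate box inside $W$. The forms $dz_n,dz_{n-1}$ restrict on $\Delta$ to the dual basis of $\widehat g_1,\widehat g_2$. Therefore the affine map $u\mapsto v=(\dot z_n,\dot z_{n-1})$ is invertible at each point, and its inverse is a regular static state feedback. By 2) and Lemma~\ref{drift}, the function $\theta_i(f)$ depends only on $z_1,\dots,z_{i+1},z_n$ for $i\leq n-3$. For $i=n-2$ this is no restriction. Thus \eqref{eqs}, together with the definition of $v$, is \eqref{tri}.
\end{proof}

The generic statement of \cite{SPR} follows as well.

\begin{corollary}\label{generic}
Suppose that on an open dense subset $D$ of $U$ one has $\dim G_k=k+2$ for $0\leq k\leq n-2$, and that condition 2) of Theorem~\ref{main} holds at every $q\in D$. Then \eqref{sys} can be brought to the form \eqref{tri} around each point of an open dense subset of $U$.
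\end{corollary}

\begin{proof}
By Theorems~\ref{mr} and~\ref{murray}, condition 1) holds on an open dense subset of $D$. Apply Theorem~\ref{main} there.
\end{proof}

\begin{example}
On $\R^4$, with $\psi$ an arbitrary smooth function, let
\begin{gather*}
 f=(0,\ x_1^2+x_2,\ 1,\ \psi),\qquad g_1=(1+x_4^2)X,\qquad g_2=(0,0,1,0),\\
 X=(1,\ x_3-2x_1,\ 0,\ x_1^2+x_2).
\end{gather*}
The choice $\psi=x_1x_4$ is Example~1 of \cite{SPR}. Here $G_1$ is the kernel of $dx_4-(x_1^2+x_2)\,dx_1$, and $G_2$ is the whole tangent bundle. Lemma~\ref{ladder}, with $t=x_1$ and $h=x_4$, gives the chained chart
\[
 z=(h,\ L_Xh,\ L_X^2h,\ t)=(x_4,\ x_1^2+x_2,\ x_3,\ x_1).
\]
We find $\theta_1(f)=\psi$ and $\theta_2(f)=z_2$. By Lemma~\ref{drift} and Theorem~\ref{main}, the system can be brought to the form \eqref{tri} around $p$ if and only if $\partial\psi/\partial x_3=0$ near $p$. The new inputs are then $v_1=(1+x_4^2)u_1$ and $v_2=1+u_2$.
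\end{example}

\section{Conclusion}

We have proved the local characterization of the triangular form \eqref{tri} given in \cite{SPR}, together with the driftless results on which it rests, from the Frobenius theorem and the structure equation \eqref{struct}. For $n\geq3$, only the two functions of Lemma~\ref{pfaff} require integration. The remaining coordinates, the feedback and the functions $\phi_i$ come from differentiation and linear algebra. Systems with more than two inputs, for which see \cite{LNR}, are not treated here.

\begin{thebibliography}{99}

\bibitem{BCG} R.L. Bryant, S.S. Chern, R.B. Gardner, H.L. Goldschmidt, P.A. Griffiths, \emph{Exterior Differential Systems}, Springer, 1991.

\bibitem{Car} \'E. Cartan, Sur l'\'equivalence absolue de certains syst\`emes d'\'equations diff\'erentielles et sur certaines familles de courbes, \emph{Bull. Soc. Math. France} 42 (1914) 12--48.

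\bibitem{GKS} C. Gst\"ottner, B. Kolar, M. Sch\"oberl, On a flat triangular form based on the extended chained form, arXiv:2002.01203.

\bibitem{Isi} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed., Springer, 1995.

\bibitem{LNR} S. Li, F. Nicolau, W. Respondek, Multi-input control-affine systems static feedback equivalent to a triangular form and their flatness, \emph{Int. J. Control} 89 (2016); arXiv:1411.6282.

\bibitem{LR} S. Li, W. Respondek, Flat outputs of two-input driftless control systems, \emph{ESAIM Control Optim. Calc. Var.} 18 (2012) 774--798.

\bibitem{MR} P. Martin, P. Rouchon, Feedback linearization and driftless systems, \emph{Math. Control Signals Systems} 7 (1994) 235--254.

\bibitem{MZ} R. Montgomery, M. Zhitomirskii, Geometric approach to Goursat flags, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18 (2001) 459--493.

\bibitem{Mur} R.M. Murray, Nilpotent bases for a class of nonintegrable distributions with applications to trajectory generation for nonholonomic systems, \emph{Math. Control Signals Systems} 7 (1994) 58--75.

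\bibitem{MS} R.M. Murray, S.S. Sastry, Nonholonomic motion planning: steering using sinusoids, \emph{IEEE Trans. Automat. Control} 38 (1993) 700--716.

\bibitem{PLR} W. Pasillas-L\'epine, W. Respondek, On the geometry of Goursat structures, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001) 119--181.

\bibitem{Sil} H.B. Silveira, Ph.D. thesis (in Portuguese), University of S\~ao Paulo, 2010.

\bibitem{SPR} H.B. Silveira, P.S. Pereira da Silva, P. Rouchon, A flat triangular form for nonlinear systems with two inputs: necessary and sufficient conditions, \emph{European J. Control} 22 (2015) 17--22; arXiv:1312.3527.

\bibitem{TMS} D. Tilbury, R.M. Murray, S.S. Sastry, Trajectory generation for the $N$-trailer problem using Goursat normal form, \emph{IEEE Trans. Automat. Control} 40 (1995) 802--819.

\end{thebibliography}

\end{document}
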